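# Shuffling Without Clipping: A Transience Criterion for Privacy in Dense Crowds, and the Peres–Sly Conjecture

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask when shuffling protects users whose data are unbounded, so that their noisy reports have no local differential privacy (DP) guarantee. For regular additive noise, which includes Gaussian, Laplace and isotropic stable noise, the answer is decided by the random walk whose steps are differences of two noise samples. If the walk is transient and $m$ is large, every database with at least $m$ records in each unit cube hides an additional user at any location, with Rényi divergence $O(1/m)$. If the walk is recurrent, that user is detected with certainty on every database of bounded density. For Gaussian noise in a fixed dimension $d\ge3$ and a cubic lattice of density $\rho$, the Rényi DP at each fixed order is
$$\epsilon(\lambda)=(1+o(1))\,\frac{\lambda}{2}\cdot\frac{\zeta(d/2)}{\rho\,(4\pi\sigma^2)^{d/2}}\qquad\text{as }\rho\sigma^d\to\infty .$$
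For arbitrary independent reports with locally finite intensity, we also prove an exact identity between hiding one report and predicting a count. It settles a 2014 conjecture of Peres and Sly: an i.i.d. perturbed lattice is rigid if and only if it is deletion singular.

## 1 Introduction

In the shuffle model, each user randomizes her record and the analyzer receives the reports without their senders. The usual analysis starts from a local guarantee and shows that anonymity amplifies it [1, 2].

Liew and Takahashi [3] computed the Rényi divergence of the shuffle Gaussian mechanism for one pair of databases, in which all other users hold the same value. At order 2 and sensitivity $\Delta$, their expression equals $\log(1+(e^{\Delta^2/\sigma^2}-1)/n)$. A concentrated crowd therefore stops helping once $\Delta^2/\sigma^2$ exceeds $\log n$.

A crowd spread over the whole domain might do much better, since every report then has neighbors. But the adversary knows the other records and can count reports over very large regions. It is not clear whether an extra report can ever escape such an audit.

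We answer this question for regular additive noise. If $q$ is the density of the difference of two independent noise samples, the deciding quantity is
$$G=\sum_{t\ge1}q^{*t}(0).\tag{1}$$
When $G<\infty$, every sufficiently dense crowd gives privacy with no bound on the sensitivity. On a lattice of large density $\rho$, the divergence is asymptotic to $\lambda G/2\rho$. When $G=\infty$, no crowd of bounded density gives any privacy (Theorem 1).

On a lattice, the shuffled output is known in probability as a *perturbed lattice*. Peres and Sly [4] found two critical levels of Gaussian noise in dimension $d\ge3$. Below $\sigma_r$, the reports outside a ball determine how many lie inside it. Below $\sigma_c$, the removal of one user can be detected. They conjectured that $\sigma_r=\sigma_c$, and that the two properties agree for every noise law. We prove both statements (Theorem 2 and Corollary 3).

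**Related work.** Takagi and Liew [5] analyze shuffling beyond pure local DP through the privacy blanket, whose mass is zero in our setting. Han and Niles-Weed [6] bound distances between permutation mixtures of families with finite $\chi^2$ diameter. Ours is infinite. Shvets [7] obtains the leading constant for binary inputs and a fixed finite alphabet from the covariance of the histogram. The same covariance form appears below.

Holroyd and Soo [8] used linear statistics to detect a deletion from a perturbed lattice, assuming a finite first moment for $d=1$ or a finite second moment for $d=2$. Our attack in the recurrent case follows theirs. Peres and Sly proved that a deletion cannot be detected with certainty for large smooth noise when $d\ge3$, and for densities with tails at least $|y|^{-\beta}$, $\beta<2d$. For $d\ge3$ they shift users along the unpredictable paths of [9], an argument we reuse for Theorem 1(iii). Our main construction instead uses signed flows, which reach the transience boundary and give the exact constant. Theorem 2 rests on the theory of stable polynomials [10]. The stability of counts of independent particles is known [11].

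**Paper organization.** Section 2 fixes notation and states the tools. Section 3 proves the transience criterion, and Section 4 treats arbitrary reports. Section 5 evaluates the constant. Three technical proofs are in the Appendix.

## 2 Preliminaries

**Problem formulation.** A database is a countable family $D=(x_j)_{j\in I}$ in $\mathbb R^d$. User $j$ reports $Y_j=x_j+Z_j$, where the $Z_j$ are independent copies of a vector $Z$ with density $g$. We write $R_x$ for both the law and the density of $x+Z$, and put $R_j=R_{x_j}$. We always assume $\sum_jR_j(B)<\infty$ for bounded $B$.

The shuffler releases the multiset $\Pi=\sum_j\delta_{Y_j}$, whose law is $\mathcal M(D)$. Adjacent databases are $D$ and $D+x$, the latter having one more record $x\in\mathbb R^d$. Releasing only the reports in a bounded window is post-processing, so our upper bounds hold for all windows with the same constants.

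The *cells* are the cubes $Q_c=c+[0,1)^d$, $c\in\mathbb Z^d$. A database is *$m$-dense* if every cell holds at least $m$ records. It has *bounded density* if the number of records per cell is bounded. A *test function* is a bounded Borel function with bounded support, and $u(f)=\int f\,du$.

**Definition 1 (Privacy measures).** For $\lambda>1$, $D_\lambda(P\|Q)=\frac1{\lambda-1}\log\mathbb E_Q(dP/dQ)^\lambda$. Rényi DP (RDP) bounds this divergence in both directions [12]. The laws are $(\epsilon,\delta)$-*indistinguishable* if $P(A)\le e^\epsilon Q(A)+\delta$ and $Q(A)\le e^\epsilon P(A)+\delta$ for all events $A$.

**Definition 2 (Regular noise).** The density $g$ is *regular* if it is continuous and positive, $\sum_c\sup_{Q_c}g<\infty$, and
$$K_p:=\sup_{|v|_\infty\le2}\big\|g(Z-v)/g(Z)\big\|_p<\infty\quad\text{for every }p<\infty .$$

The last condition asks for local RDP between nearby inputs only. Gaussian, Laplace, Student and isotropic stable densities are regular, as are their products.

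By Fourier inversion,
$$G=(2\pi)^{-d}\int\frac{|\hat g|^2}{1-|\hat g|^2}\,d\xi .$$
By the Chung–Fuchs criterion, $G$ is finite exactly when the walk with step density $q$ is transient.

We need a discrete form of this condition. Put $X=\lfloor Z\rfloor$ coordinatewise, and $\varphi(\xi)=2\mathbb E(1-\cos\xi\cdot X)$. For regular $g$,
$$G<\infty\iff\int_{[-\pi,\pi]^d}\frac{d\xi}{\varphi(\xi)}<\infty.\tag2$$
Indeed, $\varphi$ and $1-|\hat g|^2=\mathbb E(1-\cos\xi\cdot(Z-Z'))$ are both at least a constant times $|\xi|^2$ on this cube, because $g>0$. We have $Z-Z'=X-X'+O(1)$ always, and $Z-Z'=X+O(1)$ on the event $Z'\in Q_0$. Subadditivity of $|\sin(\cdot/2)|$ then makes the two functions comparable on the cube. Away from the origin, the integral for $G$ converges since $\hat g\in L^2$.

We use three known results.

**Lemma 1 (Burkholder–Rosenthal [13]).** For $p\ge2$ there is $A_p$ such that all martingale differences $d_t$ satisfy
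$$\Big\|\sum d_t\Big\|_p\le A_p\Big(\Big\|\sum\mathbb E[d_t^2\mid\mathcal F_{t-1}]\Big\|_{p/2}^{1/2}+\Big(\sum\|d_t\|_p^p\Big)^{1/p}\Big).$$

A real polynomial is *stable* if it does not vanish when all its variables have positive imaginary part.

**Lemma 2 (Stable polynomials [10]).**

(a) Differentiation, setting a variable to zero, and identifying variables each turn a stable polynomial into a stable polynomial or zero. So does polarization, which replaces $z^k$ by $e_k(z_1,\dots,z_M)/\binom Mk$, where $M$ bounds the degree in $z$.

(b) Let a random subset of a finite set have a stable generating polynomial. If sizes $k$ and $k+1$ both have positive probability, the two conditional laws can be coupled so that the smaller set lies in the larger.

**Lemma 3 (Unpredictable paths [9]).** For $d\ge3$ there is a law on infinite oriented nearest-neighbor paths from $0$ in $\mathbb Z^d$ such that the number of vertices shared by two independent samples has an exponential tail.

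## 3 The RDP of shuffled noise in a crowd

**Theorem 1 (Transience criterion).** *Let $g$ be regular, and fix $\lambda>1$ and $p\ge2$.*

*(i) If $G<\infty$, there is $C=C(g,\lambda,p)$ such that for $m\ge C$, every $m$-dense $D$ and every $x\in\mathbb R^d$,*
$$D_\lambda(\mathcal M(D+x)\|\mathcal M(D))\le C/m.$$
*The two laws are also $\big(\epsilon,(C/(\epsilon\sqrt m))^p\big)$-indistinguishable for all $0<\epsilon\le1$.*

*(ii) If $G<\infty$ and $D=\rho^{-1/d}\mathbb Z^d$, then as $\rho\to\infty$, uniformly in $x$,*
$$D_\lambda(\mathcal M(D+x)\|\mathcal M(D))=(1+o(1))\frac{\lambda G}{2\rho}.$$

*(iii) If $d\ge3$, both Rényi statements also hold with the two laws exchanged.*

*(iv) If $G=\infty$, then $\mathcal M(D+x)$ and $\mathcal M(D)$ are mutually singular for every $x$ and every $D$ of bounded density.*

The proof lets the added user take over the reports of other users, with signed weights. Each displaced user is then treated in the same way, but only through users lying farther in a fixed direction. This ordering turns the resulting series into martingale sums. It can be sustained because a transient lattice network stays transient on a half-space.

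Below, $C$ denotes constants depending only on $g$, $\lambda$ and $p$.

### 3.1 From flows to likelihood ratios

A *flow on $J\subseteq I$* for a finite signed measure $u$ is a family $(\psi_j)_{j\in J}$ of functions with $\mathbb E\psi_j(Y_j)=0$ and $\sum_j\|\psi_j\|_2^2<\infty$, such that
$$u(f)=\sum_{j\in J}\mathbb E[\psi_j(Y_j)f(Y_j)]\quad\text{for all test functions }f.$$
Norms of $\psi_j$ are taken under $R_j$, and $\psi_j=0$ outside $J$. Put
$$|\psi|_p=\Big(\sum_j\|\psi_j\|_2^2\Big)^{1/2}+\Big(\sum_j\|\psi_j\|_p^p\Big)^{1/p}.$$

**Lemma 4 (Cascade).** *Give every user an integer level. Suppose each $R_i$ has a flow $\psi^i$ on the users of strictly higher level, with $|\psi^i|_p\le\eta\le1/(2A_p)$. Let $\psi^*$ be any flow for $R_x$ with $|\psi^*|_p<\infty$, and let $L=\sum_j\psi_j^*(Y_j)$. Then $r=d\mathcal M(D+x)/d\mathcal M(D)$ exists, and under $\mathcal M(D)$,*
$$\|L\|_p\le A_p|\psi^*|_p,\qquad\big\|r-1-\mathbb E[L\mid\Pi]\big\|_p\le2A_p^2\,\eta\,|\psi^*|_p.$$

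*Proof.* For $i\in I\cup\{*\}$ define
$$F_0^i=1,\qquad F_k^i=\sum_j\psi_j^i(Y_j)\,F_{k-1}^j .$$
For $j\in I$, the variable $F^j_{k-1}$ depends only on users of higher level than $j$.

List any finite set of indices $j_1,\dots,j_n$ by nonincreasing level. Let $\mathcal F_t$ be generated by all reports except those of $j_{t+1},\dots,j_n$. The corresponding summands are martingale differences, and their factors $F^{j_t}_{k-1}$ are predictable. By Lemma 1 and Minkowski's inequality, each series converges in $L^p$, with
$$\|F_k^i\|_p\le A_p|\psi^i|_p\sup_{j\in I}\|F_{k-1}^j\|_p .$$
Hence $F=\sum_{k\ge0}F_k^*$ converges, and $\|F-1-L\|_p\le2A_p^2\eta|\psi^*|_p$. It remains to show that $r=\mathbb E[F\mid\Pi]$.

Take a test function $0\le f\le1$ and $0\le t\le\frac12$. Put
$$\Phi=\prod_j(1-tf(Y_j)),\qquad a_j=1-tR_j(f),\qquad a_*=1-tR_x(f).$$
Under the probability measure with density $\Phi/\mathbb E\Phi$, the reports remain independent, and $\psi^i_j(Y_j)$ has mean
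$$T_{ij}=-t\,\mathbb E[\psi_j^i(Y_j)f(Y_j)]/a_j.$$
So $F_k^i$ has mean $(T^k\mathbf 1)_i$ under this measure.

The flow identities say that $a=\mathbf 1+Ta$. By Cauchy–Schwarz,
$$\sum_j|T_{ij}|\le2t\,|\psi^i|_p\Big(\sum_jR_j(f^2)\Big)^{1/2},$$
which is at most $\frac12$ for all $i$ when $t$ is small. For such $t$ we get $a=\sum_kT^k\mathbf 1$, and therefore
$$\mathbb E[F\Phi]=a_*\,\mathbb E\Phi.$$

Both sides extend to entire functions of $t$, because $F\in L^2$ and $\Pi(\operatorname{supp}f)$ has all exponential moments. The identity thus holds at $t=1$. There the right side is the probability generating functional of $\mathcal M(D+x)$. These functionals determine finite signed measures on configurations, so $\mathbb E[F\mid\Pi]$ is the required density. ∎

### 3.2 Flows in a half-space

Let $\mathbb A$ be $\mathbb Z^d$ or a half-space $\{c:c_1\ge\ell\}$. For a finitely supported function $H$ on $\mathbb A$, put
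$$\mathcal D_{\mathbb A}(H)=\mathbb E\sum_{c:\ c,\,c+X\in\mathbb A}(H(c+X)-H(c))^2 .$$

**Lemma 5 (Half-spaces are transient).** *If $G<\infty$, then $\max_{\mathbb A}H^2\le C\,\mathcal D_{\mathbb A}(H)$.*

The proof is in Appendix A.1.

Call $D$ *balanced* if every cell holds between $m$ and $2^dm$ records. For $J\subseteq I$, put
$$\Lambda_J=\sum_{j\in J}R_j,\qquad\mathcal E_J(f)=\sum_{j\in J}\operatorname{Var}f(Y_j).$$
Let $\|u\|_J$ be the least constant such that $|u(f)|\le\|u\|_J\,\mathcal E_J(f)^{1/2}$ for all test functions. For balanced $D$, regularity gives $\Lambda_I\le Cm$ everywhere.

**Lemma 6.** *Let $G<\infty$, let $D$ be balanced, and let $J$ be the set of users whose cells lie in $\mathbb A$. If $x\in Q_c\cup Q_{c-e_1}$ for some $c\in\mathbb A$, then $R_x$ has a flow on $J$ with $|\psi|_p\le C/\sqrt m$.*

*If $\mathbb A=\mathbb Z^d$, this flow can be chosen so that $L=\sum_j\psi_j(Y_j)$ is a function of $\Pi$ and $\mathbb EL^2=\|R_x\|_I^2$.*

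*Proof.* **Step 1: coarse-graining.** For a test function $f$, put
$$H(c)=\int_{Q_c}f,\qquad W_c=\int_{c+[0,2)^d}(f-H(c))^2 .$$
Let $c_j$ be the cell of user $j$, and let $g_0=\min_{[-2,2]^d}g>0$. Since $R_j\ge g_0$ on $c_j+[0,2)^d$, the integral of $(f-R_j(f))^2$ over that cube is at most $\operatorname{Var}f(Y_j)/g_0$. Consequently
$$W_{c_j}+\mathbb E(f(Y_j)-H(c_j))^2\le C\operatorname{Var}f(Y_j).$$
Summing over $j\in J$ gives $m\sum_{c\in\mathbb A}W_c\le C\mathcal E_J(f)$.

With $X_j=\lfloor Z_j\rfloor$, we have $Y_j\in c_j+X_j+[0,2)^d$. Insert $f(Y_j)$ between $H(c_j+X_j)$ and $H(c_j)$, and sum over $j\in J$:
$$m\,\mathcal D_{\mathbb A}(H)\le2\sum_{j\in J}\mathbb E(f(Y_j)-H(c_j))^2+2\|\Lambda_I\|_\infty\sum_{c\in\mathbb A}W_c\le C\mathcal E_J(f).$$
Together with Lemma 5, this yields
$$\sum_{c\in\mathbb A}W_c+\mathcal D_{\mathbb A}(H)+\max_{\mathbb A}H^2\le\frac Cm\,\mathcal E_J(f).\tag3$$
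In particular, the uniform law $U_c$ on $Q_c$ has $\|U_c\|_J\le C/\sqrt m$ for $c\in\mathbb A$.

**Step 2: a local flow.** Let $n_c$ be the number of users in $Q_c$. On these users put $\psi_j=(R_x-U_c)/(n_cR_j)$. This is a flow for $R_x-U_c$. It satisfies $\|\psi_j\|_p\le(K_p+1/g_0)/n_c$, so $|\psi|_p\le C/\sqrt m$.

By Step 1 it follows that $\|R_x\|_J\le C/\sqrt m$. This applies in particular to every $R_j$ with $j\in J$.

**Step 3: the minimum-energy flow.** Let $u=U_c$, or let $u=R_x$ if $\mathbb A=\mathbb Z^d$. In both cases $\|u\|_J\le C/\sqrt m$ and $u/\Lambda_J\le C/m$.

By the Riesz theorem, $u$ has a flow with $\sum_j\|\psi_j\|_2^2=\|u\|_J^2$. This flow is a limit in $\bigoplus_jL^2(R_j)$ of families $(f_n-R_j(f_n))_j$, where the $f_n$ are test functions. By Step 2, $R_j(f_n)$ converges to a number $h_j$ with
$$|h_j|\le\|R_j\|_J\|u\|_J\le C/m.$$
All $R_j$ are equivalent to Lebesgue measure, so $\psi_j=V-h_j$ for a single function $V$.

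The flow identity now reads $u=\sum_jR_j(V-h_j)$ almost everywhere. Thus $V$ equals $u/\Lambda_J$ plus a weighted average of the $h_j$. Hence $\|\psi_j\|_\infty\le C/m$, and with the $L^2$ bound this gives $|\psi|_p\le C/\sqrt m$.

For a half-space, add the flow of Step 2. For $\mathbb A=\mathbb Z^d$, the sum $L$ is the $L^2$ limit of $\Pi(f_n)-\mathbb E\Pi(f_n)$, so it is a function of $\Pi$. ∎

### 3.3 Proof of Theorem 1

**(i)** Adding the reports of known users is post-processing, so we may discard users until $D$ is balanced. Let the level of a user be the first coordinate of her cell.

For a user of level $\ell$, apply Lemma 6 to the half-space $\{c_1\ge\ell+1\}$. For the added user, apply it to $\mathbb Z^d$. Lemma 4 then gives, for each fixed $p$ and all large $m$,
$$\|r-1\|_p\le\frac C{\sqrt m},\qquad\|r-1-L\|_p\le\frac Cm,\qquad\mathbb EL^2=\|R_x\|_I^2.\tag4$$

For $s\ge0$, the error of the second-order Taylor expansion of $s^\lambda$ at $1$ is at most $C(|s-1|^3+|s-1|^{\lambda+3})$. Since $\mathbb Er=1$, we obtain
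$$D_\lambda(\mathcal M(D+x)\|\mathcal M(D))=\frac\lambda2\|R_x\|_I^2+O(m^{-3/2})\le\frac Cm.\tag5$$

For $0<\epsilon\le1$, both $(r-e^\epsilon)_+$ and $(1-e^\epsilon r)_+$ are at most $(2|r-1|/\epsilon)^p$. Taking expectations proves indistinguishability.

**(ii)** The lattice is balanced with $m=\lfloor\rho^{1/d}\rfloor^d$. Appendix A.2 shows that $\rho\|R_x\|_I^2\to G$ uniformly in $x$. Now apply (5).

**(iii)** Appendix A.3 shows that $r>0$ almost surely, and that every fixed negative moment of $r$ is bounded for large $m$. The function $s^{1-\lambda}$ has the same second derivative at $1$ as $s^\lambda$. Its Taylor error is at most $C|s-1|^3(1+s^{1-\lambda})$. By Cauchy–Schwarz and (4), Equation (5) also holds with the laws exchanged.

**(iv)** For $s>0$, take $H\in\ell^2(\mathbb Z^d)$ with $\hat H=1/(\varphi+s)$. Then $\mathcal D_{\mathbb Z^d}(H)\le H(0)$, and $H(0)\to\infty$ as $s\to0$ by (2).

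Normalizing, approximating and truncating, we get finitely supported functions $0\le H_n\le1$ with $H_n(0)=1$ and $\mathcal D_{\mathbb Z^d}(H_n)\to0$. Since $X$ has full support, $H_n\to1$ pointwise.

Put $f_n(y)=H_n(\lfloor y\rfloor)$. We have $\lfloor Y_j\rfloor\in c_j+X_j+\{0,1\}^d$. If every cell holds at most $M$ records, it follows that
$$\mathcal E_I(f_n)\le CM\,\mathcal D_{\mathbb Z^d}(H_n)\to0.$$
The statistic $\Pi(f_n)-\sum_{j\in I}R_j(f_n)$ therefore tends in probability to $0$ under $\mathcal M(D)$ and to $1$ under $\mathcal M(D+x)$. An almost surely convergent subsequence separates the two laws. ∎

**Corollary 1 (Shuffle Gaussian RDP on a lattice).** *Let the noise be $\mathcal N(0,\sigma^2I_d)$, let $D=\rho^{-1/d}\mathbb Z^d$, and fix $d$ and $\lambda>1$. If $d\le2$, an added user is detected with certainty for all $\rho$ and $\sigma$. If $d\ge3$, the divergence in either direction is*
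$$(1+o(1))\,\frac{\lambda\,\zeta(d/2)}{2\rho\,(4\pi\sigma^2)^{d/2}}\qquad\text{as }\rho\sigma^d\to\infty,$$
*uniformly in her location. The upper bound holds for every database containing $D$.*

*Proof.* Rescale to $\sigma=1$ and use $q^{*t}(0)=(4\pi t)^{-d/2}$. ∎

## 4 Extension to arbitrary reports

We now drop additivity, regularity and density. Let $(Y_i)_{i\in I}$ be any countable family of independent points of $\mathbb R^d$, with $\sum_i\Pr(Y_i\in B)<\infty$ for bounded $B$. Write $\Pi_{-S}$ for the output without the users in $S$.

### 4.1 Hiding a report and predicting a count

Let
$$e(B)=\inf_N\Pr\big[N(\Pi|_{B^c})\ne\Pi(B)\big]$$
be the least error in guessing the number of reports in $B$ from the reports outside it. The infimum is attained by the conditional mode.

The process is *rigid* if $e(B)=0$ for every ball $B$. It suffices to check closed balls, since every bounded set lies in one.

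**Theorem 2 (Deletion and prediction).** *For every nonempty compact $B$,*
$$\max\ \Pr\big[\Pi=\Pi'+\delta_y\text{ for some }y\in B\big]=e(B),$$
*where the maximum is over all couplings of two copies $\Pi,\Pi'$ of the output.*

*Proof.* On the displayed event, any rule $N$ makes the same guess for both copies. That guess is too small for $\Pi$ or too large for $\Pi'$. So the probability of the event is at most the error of $N$. We construct a coupling attaining $e(B)$ in three steps.

**Step 1: finite count vectors.** Let $K$ be a vector of counts with a stable generating polynomial, and let $p_k$ be the probability that its entries sum to $k$.

Replace each count by a uniformly random subset of that size, in its own large block. This polarizes the generating polynomial, so it preserves stability. By Lemma 2(b), the laws of $K$ given the totals $k+1$ and $k$ have a coupling $\nu_k$ in which they differ by one coordinate vector.

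Both marginals of $\sum_k\min(p_k,p_{k+1})\,\nu_k$ are dominated by the law of $K$. This measure therefore extends to a coupling of two copies of $K$.

By Lemma 2(a), $\sum_kp_kz^k$ has only real roots, so $(p_k)$ is unimodal. The two copies thus differ by one coordinate vector with probability at least
$$\sum_k\min(p_k,p_{k+1})=1-\max_kp_k .$$

**Step 2: discretization.** For large $n$, partition $B$ and $[-n,n]^d\setminus B$ into finitely many Borel pieces of diameter at most $1/n$. Choose a finite set $I_n$ of users such that, with probability at least $1-1/n$, nobody else reports in $[-n,n]^d$.

Let $K^{\rm in}$ and $K^{\rm out}$ count the reports of $I_n$ in the pieces inside and outside $B$. Their joint generating polynomial is
$$\prod_{i\in I_n}\Big(\Pr(Y_i\notin[-n,n]^d)+\sum_{\text{pieces }A}\Pr(Y_i\in A)\,z_A\Big).$$
Each factor is stable. Conditioning on $K^{\rm out}$ extracts a coefficient, which preserves stability by Lemma 2(a).

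Give both copies the same $K^{\rm out}$, and apply Step 1 conditionally. The success probability is at least the least error in guessing the total of $K^{\rm in}$ from $K^{\rm out}$. This error is at least $e(B)-1/n$, because the same guessing rule can be applied to the outside counts of $\Pi$.

Extend this coupling to full outputs $\Pi_n,\Pi_n'$. With probability at least $e(B)-3/n$, there is $y_n\in B$ such that $\Pi_n$ and $\Pi_n'+\delta_{y_n}$ have equal counts in every piece. Let $\chi_n$ be the indicator of this event, and fix $y_n\in B$ arbitrarily when it fails.

**Step 3: the limit.** The laws of $(\Pi_n,\Pi_n',y_n,\chi_n)$ are tight, with the vague topology on configurations. Let $(\Pi,\Pi',y,\chi)$ be a subsequential limit in distribution. Then $\Pr(\chi=1)\ge e(B)$.

Let $f$ be continuous with compact support and modulus of continuity $\omega_f$. Matching points within pieces gives, for large $n$,
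$$\chi_n\,|\Pi_n(f)-\Pi_n'(f)-f(y_n)|\le\omega_f(1/n)\,\Pi_n(\operatorname{supp}f+[-1,1]^d).$$
The right side tends to $0$ in probability. Using a countable determining family of such $f$, we conclude that $\Pi=\Pi'+\delta_y$ almost surely on $\{\chi=1\}$. ∎

### 4.2 The Peres–Sly conjecture

**Corollary 2.** *The following are equivalent.*

1. *$\Pi$ is rigid.*
2. *The laws of $\Pi$ and $\Pi_{-S}$ are mutually singular for every finite nonempty $S$.*
3. *The laws of $\Pi$ and $\Pi_{-\{i\}}$ are mutually singular for every user $i$.*

*Proof.* Assume 1. Choose a ball $B$ that contains all reports of $S$ with positive probability, and a rule that counts $\Pi(B)$ without error. The event that these reports lie in $B$ is independent of $\Pi_{-S}$. Hence the rule almost surely overcounts $\Pi_{-S}(B)$ by $|S|$. This gives 2, which implies 3.

If 1 fails, Theorem 2 gives a coupling in which, with positive probability, $\Pi'$ is $\Pi$ minus one point. Attach labels to $\Pi$ according to their conditional law. There are countably many users, so $\Pr(\Pi'=\Pi_{-\{i\}})>0$ for some $i$. Thus 3 fails. ∎

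Peres and Sly call $\Pi$ *deletion singular* if removing any randomly chosen point of $\Pi$ gives a law singular to that of $\Pi$. The removed point is one of the countably many $Y_i$, so this is condition 3.

**Corollary 3 (The conjecture of [4]).** *For every dimension and every noise law, the i.i.d. perturbed lattice is rigid if and only if it is deletion singular. For Gaussian noise, $\sigma_r(d)=\sigma_c(d)$ for all $d\ge3$.*

*Proof.* The first claim is Corollary 2. By [4, Theorem 1.3], $\sigma_r\le\sigma_c$, and any $\sigma$ strictly between them would give a process that is deletion singular but not rigid. ∎

Independence is essential. Theorem 1.6 of [4] gives a process with correlated Gaussian perturbations that is deletion singular and not rigid.

## 5 Numerical Results

Suppose the crowd's reports were replaced by a Poisson process of intensity $\rho$. The $\chi^2$ divergence would then be $q(0)/\rho$, which corresponds to the first term of (1). The ratio $G/q(0)$ therefore measures what the adversary gains by knowing the crowd's records.

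Table 1 evaluates the constant in Theorem 1(ii). These are asymptotic values, not guarantees at a given finite density.

**Table 1.** The constant $G$ at noise scale $\sigma$.

| Noise | $d$ | $G/q(0)$ | $\sigma^dG$ |
|---|---|---|---|
| Gaussian or Laplace | 1, 2 | $\infty$ | $\infty$ |
| Gaussian | 3 | 2.612 | 0.0586 |
| Gaussian | 4 | 1.645 | 0.0104 |
| Gaussian | 5 | 1.341 | 0.0024 |
| Cauchy, $\hat g(\xi)=e^{-\sigma\lvert\xi\rvert}$ | 2 | 1.645 | 0.0654 |

The criterion also covers cases outside the tail conditions of [4, 8]. In the plane, take Gaussian noise in one coordinate and symmetric $\alpha$-stable noise in the other. Then $1-|\hat g|^2\asymp\xi_1^2+|\xi_2|^\alpha$ near $0$, so $G<\infty$ for every $\alpha<2$. Heavy tails in a single coordinate suffice.

## 6 Conclusion

For regular additive noise and crowds of large but bounded density, shuffling protects unclipped records exactly when the associated random walk is transient. For arbitrary independent reports, some user escapes certain detection exactly when some count cannot be recovered from the reports around it.

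Theorem 1 assumes a dense crowd in a fixed dimension, and its constants $C$ are not explicit. It does not identify the worst-case pair for the clipped mechanism of [3]. For $d\le2$, we prove $(\epsilon,\delta)$ guarantees in both directions but Rényi bounds in only one. The value of the Gaussian threshold $\sigma_c(d)$, and the behavior at it, remain open.

## A Additional Proofs

### A.1 Proof of Lemma 5

It suffices to treat $\mathbb A=\{c_1\ge0\}$. Replacing $X$ by $-X$ when $X_1<0$ changes neither $\varphi$ nor the energies, so assume $X_1\ge0$.

For $v_1\ge0$, the shift $T_vH=H(\cdot+v)$ is a contraction of $\ell^2(\mathbb A)$, and
$$\mathcal D:=\mathcal D_{\mathbb A}(H)=\mathbb E\|T_XH-H\|^2.$$
For real $\ell\ge1$, put
$$w=\min(X_1/\ell,1),\qquad\kappa=\kappa(\ell)=\mathbb Ew^2,\qquad\mu=\mathbb Ew\ge\kappa>0.$$
Let $F(c)=\min(c_1/\ell,1)H(c)$ on $\mathbb A$, and $F=0$ elsewhere. The cutoff changes by at most $w$ along a step, including a step that enters $\mathbb A$. Hence
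$$\mathcal D_{\mathbb Z^d}(F)^{1/2}\le\sqrt{\mathcal D}+\sqrt\kappa\,\|H\|.\tag6$$

**Leaving the boundary.** Let $v$ be the sum of $n=\lceil4\mu/\kappa\rceil\le5\mu/\kappa$ independent steps, each drawn from the law of $X$ weighted by $w/\mu$. The sum of their $w$-values has mean at least $4$ and variance at most its mean. By Chebyshev's inequality, it is at least $1$ with probability at least $5/9$.

On that event $v_1\ge\ell$, so $\|T_vH\|\le\|F\|$. Also,
$$\mathbb E\|T_vH-H\|\le\frac n\mu\,\mathbb E\big[w\|T_XH-H\|\big]\le5\sqrt{\mathcal D/\kappa}.$$
Therefore
$$\|H\|\le\|F\|+9\sqrt{\mathcal D/\kappa}.\tag7$$

**Functions of small support.** Let $\beta(t)$ be the normalized Lebesgue measure of $\{\varphi\le1/t\}$ in $[-\pi,\pi]^d$. By (2), $\sum_{t\ge1}\beta(t)<\infty$.

Suppose $H$ has at most $s$ nonzero values, $t\ge1$, and $\beta(t)\le1/(2s)$. Since $|\hat F|^2\le s\|F\|^2$, Plancherel's identity gives
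$$\|F\|^2\le\tfrac12\|F\|^2+t\,\mathcal D_{\mathbb Z^d}(F).$$
The function $\kappa(\ell)$ is continuous and tends to $0$, so we can choose $\ell$ with $\kappa=\kappa(1)/(8t)$. Then $\sqrt{2t\kappa}\le\frac12$, and (6) and (7) yield
$$\|H\|^2\le Ct\,\mathcal D_{\mathbb A}(H).\tag8$$

**Level sets.** We finish with the standard truncation argument associated with Maz'ya and Grigor'yan. Replacing $H$ by $|H|$, assume $H\ge0$. Let $b_k$ be its $2^k$-th largest value, and put
$$H_k=\min\{(H-b_{k+1})_+,\ b_k-b_{k+1}\}.$$
Then $H_k$ has fewer than $2^{k+1}$ nonzero values, and $\|H_k\|^2\ge2^k(b_k-b_{k+1})^2$. Along any edge, the increments of the $H_k$ have the same sign and sum to the increment of $H$. So $\sum_k\mathcal D_{\mathbb A}(H_k)\le\mathcal D$.

Let $t_k$ be the least positive integer with $\beta(t_k)\le2^{-k-2}$. By (8) and Cauchy–Schwarz,
$$\max H^2=\Big(\sum_{k\ge0}(b_k-b_{k+1})\Big)^2\le C\mathcal D\sum_{k\ge0}2^{-k}t_k\le C\mathcal D\Big(2+8\sum_{t\ge1}\beta(t)\Big).\qquad∎$$

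### A.2 The constant in Theorem 1(ii)

Translate so that $x=0$. The lattice may then have an arbitrary offset depending on $\rho$. Put $\mathcal E_\rho=\mathcal E_I/\rho$ and
$$\mathcal E_\infty(f)=\int\operatorname{Var}f(z+Z)\,dz=(2\pi)^{-d}\int(1-|\hat g|^2)|\hat f|^2.$$
We use the same symbols for the associated bilinear forms. Inserting $H(\lfloor z\rfloor+X)$ between $f(z+Z)$ and $H(\lfloor z\rfloor)$ gives $\mathcal E_\infty(f)\le2\sum_cW_c+2\mathcal D_{\mathbb Z^d}(H)$. So by (3),
$$\mathcal E_\infty(f)+\sup_c\|f\|_{L^2(Q_c)}^2\le C\mathcal E_\rho(f).\tag9$$

By Plancherel's identity, the functional $f\mapsto\int gf$ has norm $\sqrt G$ with respect to $\mathcal E_\infty^{1/2}$. Continuous compactly supported functions are dense for this norm, since they are dense in $L^2$. Given $\theta>0$, the Riesz theorem therefore provides such a function $V$ with
$$\Big|\int gf-\mathcal E_\infty(V,f)\Big|\le\theta\,\mathcal E_\infty(f)^{1/2}\ \text{ for all }f,\qquad\big|\mathcal E_\infty(V)^{1/2}-\sqrt G\big|\le\theta.$$

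We have $\mathcal E_\rho(V,f)=\int k_\rho f$ and $\mathcal E_\infty(V,f)=\int k_\infty f$, where
$$k_\rho(y)=\frac1\rho\sum_jg(y-x_j)\big(V(y)-R_{x_j}(V)\big),\qquad k_\infty(y)=\int g(y-z)\big(V(y)-R_z(V)\big)dz .$$
By regularity, these Riemann sums converge pointwise.

The functions $g$, $V$ and $z\mapsto R_z(V)$ all have summable suprema over cells. Hence the suprema of $|k_\rho|$ over cells are bounded by one summable sequence. Dominated convergence gives
$$\sum_c\|k_\rho-k_\infty\|_{L^2(Q_c)}\to0.$$
Combining this with (9), we get, uniformly in $f$,
$$\Big|\int gf-\mathcal E_\rho(V,f)\Big|\le(C\theta+o(1))\,\mathcal E_\rho(f)^{1/2}.$$
Thus $\sqrt\rho\,\|R_x\|_I$ is within $C\theta+o(1)$ of $\mathcal E_\rho(V)^{1/2}$, which tends to $\mathcal E_\infty(V)^{1/2}$. Letting $\theta\to0$ gives $\rho\|R_x\|_I^2\to G$. ∎

### A.3 Negative moments for Theorem 1(iii)

We adapt the path argument of [4]. Let $D$ be balanced. Draw a path of cells from Lemma 3, starting at the cell of $x$. In its successive cells, choose independent uniform users $j_0,j_1,\dots$.

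Let the added user report from $R_{j_0}$, and let each $j_t$ report from $R_{j_{t+1}}$. The shuffled output of this modified system has law $\mathcal M(D)$.

Compare the modified system with the original one, keeping labels and restricting to any finite set of users. For an integer $p\ge2$, expand the $p$-th moment of the likelihood ratio over $p$ independent paths. A user chosen by at most one path contributes a factor $1$. A user chosen by $s\ge2$ paths contributes at most $K_p^s$, by Hölder's inequality.

The added user thus contributes at most $K_p^p$, and so does each cell. A cell contributes exactly $1$ unless two paths choose the same user in it. Given the paths of cells, these collisions are independent across cells and have probability at most $p^2/m$. The moment is therefore at most
$$K_p^p\ \mathbb E\big(1+p^2K_p^p/m\big)^{\sum_{l<l'}|\gamma_l\cap\gamma_{l'}|}.$$
By Hölder's inequality and Lemma 3, this is bounded for large $m$, uniformly in the finite set of users.

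Martingale convergence and post-processing now show that $\mathcal M(D)\ll\mathcal M(D+x)$, with a density whose $p$-th moment is bounded. Equivalently, $r>0$ almost surely and $\mathbb E_{\mathcal M(D)}\,r^{1-p}\le C$. ∎
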